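# The Cost of Anchoring the $L_q$-Closest-Point to One Affine Subspace: Sharp Bounds in Every Codimension except Two

Claude

*Autonomous unpublished manuscript*

**Abstract** The $L_q$-closest-point to a set of affine subspaces of $\mathbb R^N$ minimizes the sum of the $q$-th powers of the distances to them, where $1\le q<2$. We ask by what factor this cost can grow if the point is required to lie on one of the subspaces. For subspaces of codimension at most $r$, with $r\le N$ and $r\neq2$, we show that the worst-case factor is exactly the mean $q$-th power of the distance between two random points of the unit sphere in $\mathbb R^r$. It does not depend on $N$, and parallel subspaces are the worst case. For $r\ge3$, projecting the optimum onto one subspace, drawn at random with the Weiszfeld weights, already meets this bound in expectation. For $r=2$ and $q=1$, which covers $L_1$ triangulation from lines in 3D, we prove that the factor lies between $4/\pi=1.273\ldots$ and $1.29$. The exact factor for $r=2$ is not determined.

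**Keywords** $L_q$-closest-point · affine subspaces · Weiszfeld weights · triangulation · star Steiner ratio

## 1 Introduction / Literature Review

We study how much is lost when the $L_q$-closest-point to a set of affine subspaces is confined to one of those subspaces. For $\mathcal S_1,\dots,\mathcal S_k\subset\mathbb R^N$ and $1\le q<2$, the cost-function is

$$C_q(\mathbf X)=\sum_{j=1}^k d(\mathbf X,\mathcal S_j)^q ,$$

where $d$ is Euclidean distance. We call a point *anchored* if it lies on some $\mathcal S_i$. For $1\le r\le N$, let $R_q(N,r)$ be the least constant $R$ such that

$$\min_i\ \min_{\mathbf X\in\mathcal S_i}C_q(\mathbf X)\ \le\ R\,\min_{\mathbf X\in\mathbb R^N}C_q(\mathbf X)\tag{1}$$

for every finite set of subspaces of codimension at most $r$. The subspaces may intersect and may have different dimensions. All the minima are attained, since $C_q$ is constant along directions parallel to every subspace and coercive transversally to them.

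**Weiszfeld algorithms.** Aftab, Hartley and Trumpf [1] minimize $C_q$ by a generalization of the Weiszfeld algorithm [8]. An iterate that lands on a subspace stays there. To avoid this, their Algorithm 3 first computes the best anchored point, and then continues from a point of lower cost. The left side of (1) is the cost reached by that first stage, so $R_q(N,r)$ is its worst-case approximation factor. This factor is not considered in [1].

**Triangulation.** Anchoring also occurs in practice. Some visual odometry systems represent a scene point only by its depth along the viewing ray of one image [4]. For lines in 3D, $R_1(3,2)$ measures what such a restriction can cost, in terms of the summed distances to the lines, when the best line is chosen.

**Stars and Steiner stars.** The closest earlier work concerns points, with $q=1$. There $R_1(N,N)$ is called the star Steiner ratio. Fekete and Meijer [5] bounded it by $\sqrt2$. Dumitrescu, Tóth and Xu [3] obtained $1.3631$ for $N=2$ and $1.3833$ for $N=3$, and a planar bound of $4/3$ is announced in [6]. It is conjectured in [3], extending [5], that the ratio is the mean distance on the unit sphere of $\mathbb R^N$.

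Such bounds transfer to subspaces if each subspace is replaced by its point nearest to the optimum. However, the result then depends on the ambient dimension and tends to $\sqrt2$ as $N$ grows. Even the conjectured value would give only $4/3$ for lines in 3D.

In this paper we show that the codimension takes the place of the ambient dimension. For $q=1$ and every $N\ge r$, the results are as follows.

| $r$ | 1 | 2 | 3 | 4 | $\to\infty$ |
|---|---|---|---|---|---|
| $R_1(N,r)$ | $1$ | in $[4/\pi,\ 1.29]$ | $4/3$ | $64/(15\pi)$ | $\to\sqrt2$ |

The first entry is the classical fact that a least absolute deviations fit can be chosen to have a zero residual. The special case $r=N\ge3$, $q=1$ is the statement conjectured in [3] for those dimensions.

The main difficulty appears only for subspaces of positive dimension. Their nearest points can spread through all $N$ dimensions, and so be farther apart on average than is possible in $\mathbb R^r$. But they can spread only if the subspaces tilt relative to one another, and tilting brings each subspace closer to the other nearest points. We prove that the second effect outweighs the first.

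Averaging over candidate centers is used in [3]. Bounding sums of distances by positive definite kernels is a classical method [2,7]. Here the average uses the Weiszfeld weights, and the kernels depend on the normal spaces as well as on the points.

## 2 Anchoring for Points

We first recall the example behind the conjecture of [3,5]. Let $\mathbf x,\mathbf x'$ be independent and uniform on the unit sphere of $\mathbb R^r$, and define

$$\kappa_{r,q}=\mathbb E\|\mathbf x-\mathbf x'\|^q=\frac{2^{q+r-2}\,\Gamma(\tfrac r2)\,\Gamma(\tfrac{q+r-1}2)}{\sqrt\pi\ \Gamma(r-1+\tfrac q2)} .$$

In particular, $\kappa_{1,q}=2^{q-1}$, $\kappa_{2,1}=4/\pi$ and $\kappa_{3,q}=2^{q+1}/(q+2)$.

Take points $\mathbf x_1,\dots,\mathbf x_k$ that become uniformly distributed on this sphere as $k\to\infty$. The center has cost $k$. By equicontinuity, each $\mathbf x_i$ has cost $k(\kappa_{r,q}+o(1))$, uniformly in $i$. The parallel subspaces $\{\mathbf x_i\}\times\mathbb R^{N-r}$ have the same costs. Hence

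$$R_q(N,r)\ge\kappa_{r,q}.\tag{2}$$

## 3 Anchoring to Subspaces

Our main result says that, outside codimension two, no arrangement is worse than this one.

**Theorem 1** *Let $1\le q<2$ and $1\le r\le N$.*

1. *If $r\ne2$, then $R_q(N,r)=\kappa_{r,q}$.*
2. *If $r=2$, then $\kappa_{2,q}\le R_q(N,2)\le\kappa_{3,q}$. Moreover, $R_1(N,2)\le1.29$.*
3. *If $r=2$, $q=1$, and some $L_1$-closest-point is equidistant from all the subspaces, then (1) holds with $R=4/\pi$. This constant is best possible for such sets.*

For $r\ge2$ the upper bounds come from the following procedure, where $\mathcal P_{\mathcal S}$ denotes orthogonal projection onto $\mathcal S$.

**Algorithm 1.** *Random anchoring.*

1. *Given $\mathbf X$ on none of the subspaces, compute $w_i=d(\mathbf X,\mathcal S_i)^{q-2}$.*
2. *Draw $i$ with probability proportional to $w_i$, and return $\mathbf Y=\mathcal P_{\mathcal S_i}(\mathbf X)$.*

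The mean of $\mathbf Y$ is the gradient-descent Weiszfeld update of [1].

**Theorem 2** *Let $1\le q<2$, let the subspaces have codimension at most $r$, and let $\mathbf X$ be any point on none of them.*

1. *If $r\ge3$, then $\mathbb E\,C_q(\mathbf Y)\le\kappa_{r,q}\,C_q(\mathbf X)$.*
2. *If $r=2$ and $q=1$, then $\mathbb E\,C_1(\mathbf Y)\le1.29\,C_1(\mathbf X)$. The constant may be replaced by $4/\pi$ when $\mathbf X$ is equidistant from the subspaces.*

**Proof of Theorem 1.** The lower bounds are (2). For sharpness in part 3, take the $\mathbf x_i$ to form a regular polygon.

Let $\mathbf X$ be a minimum of $C_q$, chosen equidistant in part 3. If it is anchored, there is nothing to prove. Otherwise, for $r\ge2$, apply Theorem 2. The bound $\kappa_{3,q}$ in part 2 comes from using it with $r=3$.

For $r=1$, restrict $C_q$ to a line through $\mathbf X$ that is parallel to none of the hyperplanes. With $\mathbf X$ at $s=0$, the cost is $\sum_jc_j|s-s_j|^q$, where $c_j>0$ and the $s_j$ are anchored points. Since $0$ is a minimum, there are $s_j$ of both signs. Let $-a$ and $b$ be the nearest ones on either side.

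Choose $s=-a$ with probability $b^q/(a^q+b^q)$, and $s=b$ otherwise. The convex function $v\mapsto\mathbb E|1-vs|^q$ equals $(a+b)^q/(a^q+b^q)\le2^{q-1}$ at both ends of $[-1/a,1/b]$. Every $1/s_j$ lies in this interval. Thus $\mathbb E|s-s_j|^q\le2^{q-1}|s_j|^q$, and summing over $j$ gives the result. □

### 3.1 Notation

The rest of the paper proves Theorem 2. Place the origin at $\mathbf X$, put $p=2-q\in(0,1]$, and write

$$\mathcal P_{\mathcal S_i}(\mathbf X)=a_i\mathbf u_i,\qquad a_i>0,\quad\|\mathbf u_i\|=1,\qquad w_i=a_i^{-p},\qquad d_{ij}=d(a_i\mathbf u_i,\mathcal S_j).$$

We may assume that every codimension equals $r\ge2$. To arrange this, embed $\mathbb R^N$ in $\mathbb R^r$ if $N<r$, and shrink each $\mathcal S_j$ to a subspace of codimension $r$ through $a_j\mathbf u_j$. This preserves $a_j$ and $\mathbf u_j$, and can only increase the $d_{ij}$.

Let $\mathtt M_j$ be the projector onto the normal space of $\mathcal S_j$, which contains $\mathbf u_j$. For a pair $(i,j)$ define

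$$t=\mathbf u_i\cdot\mathbf u_j,\qquad z=\frac{2a_ia_j}{a_i^2+a_j^2},\qquad\tau=zt,\qquad y=\frac{\min(a_i,a_j)}{\max(a_i,a_j)},$$

$$\rho_{ij}=\|\mathtt M_j\mathbf u_i\|,\qquad h_{ij}^2=1-\rho_{ij}^2,\qquad V_{ij}=(a_i^p+a_j^p)(a_i^2+a_j^2)^{q/2}.$$

The indices on $t,z,\tau,y$ are suppressed. The quantity $h_{ij}$ measures tilt, and vanishes for parallel subspaces. Since $d_{ij}=\|a_i\mathtt M_j\mathbf u_i-a_j\mathbf u_j\|$,

$$d_{ij}^2=(a_i^2+a_j^2)(1-\tau)-a_i^2h_{ij}^2.\tag{3}$$

We abbreviate $\sum^*f=\sum_{i,j}w_iw_jV_{ij}f_{ij}$.

Write $(1-x)^{q/2}=1-\sum_{n\ge1}b_nx^n$, where $b_n>0$ and $\sum b_n=1$. Let $\omega$ be one coordinate of a uniform unit vector in $\mathbb R^r$. For even $n\ge2$,

$$m_n=\mathbb E\,\omega^n=\frac{1\cdot3\cdots(n-1)}{r(r+2)\cdots(r+n-2)}.$$

Define

$$F(z)=\mathbb E(1-z\omega)^{q/2}=1-\sum_{n\ge2\text{ even}}b_nm_nz^n,$$

so that $\kappa_{r,q}=2^{q/2}F(1)$.

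### 3.2 The averaging inequality

**Lemma 1** *If $r\ge3$, or if $r=2$ and $q=1$, then*

$$2\sum_{i,j}w_i\,d_{ij}^q\ \le\ {\sum}^*F(z).\tag{4}$$

The right side depends only on the distances $a_i$. It is what the left side would become, on average, if the subspaces were made parallel and their nearest points given independent random directions. The lemma is proved in sections 4 and 5.

**Proof of Theorem 2.** We have

$$\Big(\sum_iw_i\Big)\mathbb E\,C_q(\mathbf Y)=\sum_{i,j}w_id_{ij}^q,\qquad 2\Big(\sum_iw_i\Big)C_q(\mathbf X)=\sum_{i,j}w_iw_j(a_i^2+a_j^2).$$

By Lemma 1, it suffices to bound $V_{ij}F(z)/(a_i^2+a_j^2)$. This ratio is invariant under scaling of $(a_i,a_j)$.

**Case $r\ge3$.** The moments $m_n$ decrease with $r$. Hence so does

$$\frac{F(z)}{F(1)}=1+\frac{\sum b_nm_n(1-z^n)}{F(1)},$$

and it is enough to treat $r=3$. Then $\omega$ is uniform on $[-1,1]$. Scale so that $\{a_i,a_j\}=\{1+e,1-e\}$ with $0\le e<1$. Integration gives

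$$(a_i^2+a_j^2)^{q/2}F(z)=\kappa_{3,q}\frac{1-e^{q+2}}{1-e^2}\le\kappa_{3,q}(1+e^2).$$

Also $a_i^p+a_j^p\le2$ by concavity, and $a_i^2+a_j^2=2(1+e^2)$. So the ratio is at most $\kappa_{3,q}$.

**Case $r=2$, $q=1$.** The ratio is $(1+y)A(y)/(1+y^2)$, where by Parseval's identity

$$A(y)=\frac1{2\pi}\int_0^{2\pi}|1-ye^{\mathrm i\phi}|\,d\phi=1+\sum_{n\ge1}b_n^2y^{2n}.$$

At $y=1$ the ratio is $A(1)=4/\pi$, which settles the equidistant case. Since $b_1=1/2$, we also obtain

$$\sum_{n\ge2}b_n^2=\frac4\pi-\frac54<0.0233.\tag{5}$$

Thus $A(y)\le1+y^2/4+y^4/40$, and it remains to check that

$$g(y)=1.29(1+y^2)-(1+y)(1+y^2/4+y^4/40)$$

is positive on $[0,1]$. We have $0.003<g(2/3)<0.004$, $-0.001<g'(2/3)<0$ and $g(1)=0.03$. Since $g'''<0$, the divided difference $g[\tfrac23,\tfrac23,y]$ decreases in $y$, and it is positive at $y=1$. So $g$ lies above its tangent at $2/3$, which is positive on $[0,1]$. □

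### 3.3 Positive semi-definite matrices

Both cases of Lemma 1 use the following fact.

**Lemma 2** *If $K$ is positive semi-definite and $n\ge1$, then $\sum^*z^nK\ge0$.*

**Proof.** Put $A_i=a_i^2$ and $\nu=p/2$. A standard integral representation gives, for a constant $c>0$,

$$A_i^\nu+A_j^\nu-(A_i+A_j)^\nu=c\int_0^\infty(1-e^{-sA_i})(1-e^{-sA_j})\,s^{-1-\nu}\,ds .$$

This matrix is therefore positive semi-definite. So is $(A_i+A_j)^{-\mu}$ for every $\mu>0$, being a positive mixture of the matrices $e^{-sA_i}e^{-sA_j}$. By the Schur product theorem, both $z$ and

$$V_{ij}\,z=2a_ia_j\left(1+\frac{A_i^\nu+A_j^\nu-(A_i+A_j)^\nu}{(A_i+A_j)^\nu}\right)$$

are positive semi-definite. Hence so is the entrywise product $Vz^nK$. □

## 4 Codimension at Least Three

In this section we prove Lemma 1 for $r\ge3$. Set $\lambda=1/3$ if $r=3$, and $\lambda=0$ if $r\ge4$.

### 4.1 The effect of spreading

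The next lemma bounds the spread of the nearest points in terms of the tilts.

**Lemma 3** *Let $G(z)=\sum_{n\ge2\text{ even}}nb_nm_nz^n$. Then*

$${\sum}^*(1-\tau)^{q/2}\le{\sum}^*\Big(F(z)+(1+\lambda\tau)\,G(z)\,h_{ij}^2\Big).\tag{6}$$

**Proof.** Fix an even $n\ge2$ and put $\eta=\lambda(n+r)/(n-q/2)$, so that $0\le\eta\le5/3$. Since $b_{n+1}/b_n=(n-q/2)/(n+1)$ and $m_{n+2}/m_n=(n+1)/(n+r)$, we have

$$\eta\,b_{n+1}m_{n+2}=\lambda\,b_nm_n.\tag{7}$$

Let $\mathbf x_i$ be a uniform unit vector in the normal space of $\mathcal S_i$, and define the tensors

$$\mathbf T_i=\mathbf u_i^{\otimes n}-\mathbb E\,\mathbf x_i^{\otimes n},\qquad\mathbf T_i'=\mathbf u_i^{\otimes(n+1)}-\eta\,\mathbb E\big[(\mathbf u_i\cdot\mathbf x_i)\,\mathbf x_i^{\otimes(n+1)}\big].$$

By rotational symmetry, for any vector $\mathbf v$,

$$\mathbb E(\mathbf v\cdot\mathbf x_j)^n=m_n\|\mathtt M_j\mathbf v\|^n,\qquad\mathbb E\big[(\mathbf v\cdot\mathbf x_j)^{n+1}\mathbf x_j\big]=m_{n+2}\|\mathtt M_j\mathbf v\|^n\,\mathtt M_j\mathbf v .$$

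Write

$$\delta=2-\rho_{ij}^n-\rho_{ji}^n,\qquad\Delta=1-\|\mathtt M_j\mathbf x_i\|^n\ge0,\qquad\pi_{ij}=(\mathbf u_i\cdot\mathbf x_i)(\mathbf u_j\cdot\mathbf x_i).$$

Then $|\pi_{ij}|\le1$ and $\mathbb E\,\pi_{ij}=t/r$. Expanding the inner products gives

$$K:=\langle\mathbf T_i,\mathbf T_j\rangle=t^n-m_n+m_n\delta-m_n\mathbb E\Delta,$$

$$K':=\langle\mathbf T_i',\mathbf T_j'\rangle+\eta m_{n+2}\Big(2-\frac\eta r\Big)t=t^{n+1}+\eta m_{n+2}\,t\,\delta-\eta^2m_{n+2}\mathbb E[\pi_{ij}\Delta].$$

Both $K$ and $K'$ are positive semi-definite, because $t$ is a Gram matrix and $\eta\le2r$. By (7),

$$b_nz^nK+b_{n+1}z^{n+1}K'=b_n\tau^n+b_{n+1}\tau^{n+1}-b_nm_nz^n\Big(1-(1+\lambda\tau)\delta+\mathbb E\big[(1+\lambda\eta z\pi_{ij})\Delta\big]\Big).$$

The last expectation is non-negative, since $\lambda\eta\le1$. Applying $\sum^*$ and Lemma 2, we obtain

$${\sum}^*\big(b_n\tau^n+b_{n+1}\tau^{n+1}\big)\ge{\sum}^*b_nm_nz^n\big(1-(1+\lambda\tau)\delta\big).$$

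Now $1+\lambda\tau>0$ and $\delta\le\frac n2(h_{ij}^2+h_{ji}^2)$. By symmetry in $i$ and $j$, we may therefore replace $\delta$ by $nh_{ij}^2$.

Sum these inequalities over even $n$, and add $\sum^*b_1\tau\ge0$, which also follows from Lemma 2. This gives (6). □

### 4.2 The effect of tilting

Apply concavity of $x^{q/2}$ to (3), multiply by $2w_i=2w_iw_ja_j^p$, and sum. After symmetrizing the leading term, we find

$$2\sum_{i,j}w_id_{ij}^q\le{\sum}^*\Big((1-\tau)^{q/2}-q\,\Xi_{ij}(1-\tau)^{-p/2}h_{ij}^2\Big),\tag{8}$$

where

$$\Xi_{ij}=\frac{a_j^p}{a_i^p+a_j^p}\cdot\frac{a_i^2}{a_i^2+a_j^2}\ \ge\ \frac{y^2}{2(1+y^2)} .$$

If $\tau=1$ then $h_{ij}=0$, and the last term of (8) is read as zero. By (6) and (8), Lemma 1 follows once we show that

$$(1+\lambda\tau)(1-\tau)^{p/2}\,G(z)\le\frac{q\,y^2}{2(1+y^2)}.\tag{9}$$

In terms of rising factorials, for $n\ge2$,

$$nb_n=\frac q2\,\frac{(p/2)_{n-1}}{(n-1)!}\le\frac{qp}2\,\frac{(1/2)_{n-1}}{(n-1)!}.$$

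Therefore $G(z)\le\frac{qp}2\,z\,\mathbb E[\omega(1-z\omega)^{-1/2}]$.

**Case $r=3$.** Since $z=2y/(1+y^2)$, the generating function of the Legendre polynomials shows that the last expectation equals $y\sqrt{1+y^2}/3$. Hence

$$G(z)\le\frac{qp\,y^2}{3\sqrt{1+y^2}}.\tag{10}$$

As $1+y^2\le2$, it suffices for (9) that $p(1+\tau/3)(1-\tau)^{p/2}\le3/(2\sqrt2)=1.06\ldots$.

On $[-1,1]$, the function $(1+\tau/3)\sqrt{1-\tau}$ has its maximum $16/(9\sqrt3)<1.03$ at $\tau=-1/3$. So the quantity in question is at most $1.03\,p\,(4/3)^{1-p}\le1.03\,p\,e^{1-p}\le1.03$.

**Case $r\ge4$.** Each $m_n$ is at most $3/4$ of its value for $r=3$. Thus (10) holds with $4$ in place of $3$. Then (9) follows from $p(1-\tau)^{p/2}\le\sqrt2$.

This proves Lemma 1 for $r\ge3$. □

## 5 Codimension Two: Triangulation

For $r=2$ and $q=1$ the series $G(1)$ diverges, so the preceding argument fails. We use instead the complex structure of the normal planes, together with the following inequality. Its proof is given in section 6.

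**Lemma 4** *Let $0<y\le1$. Let $H$ be the harmonic function on the disc $|\zeta|\le y$ with boundary values $|1-\zeta|$. If $\alpha,\beta\in\mathbb C$ and $|\alpha|+|\beta|\le y$, then*

$$\sqrt{|1-\alpha|^2+|1-\beta|^2-1+2\operatorname{Re}\alpha\operatorname{Re}\beta}\ \le\ H(\alpha)+H(\beta)-H(0).$$

The radicand is non-negative, being $(1-\operatorname{Re}\alpha-\operatorname{Re}\beta)^2+(\operatorname{Im}\alpha)^2+(\operatorname{Im}\beta)^2$.

**Proof of Lemma 1 for $r=2$, $q=1$.** Complete $\mathbf u_i$ to an orthonormal basis $\mathbf u_i,\mathbf v_i$ of the normal plane, and put $\mathbf e_i=(\mathbf u_i+\mathrm i\mathbf v_i)/\sqrt2$. Using the bilinear dot product, set

$$\alpha=\mathbf e_i\cdot\bar{\mathbf e}_j,\qquad\beta=\mathbf e_i\cdot\mathbf e_j .$$

The unit vector $(e^{\mathrm i\phi}\mathbf e_j+e^{-\mathrm i\phi}\bar{\mathbf e}_j)/\sqrt2$ has a projection of length $|e^{\mathrm i\phi}\beta+e^{-\mathrm i\phi}\alpha|$ onto the $i$-th normal plane. Maximizing over $\phi$ gives $|\alpha|+|\beta|\le1$. Moreover,

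$$t=\operatorname{Re}(\alpha+\beta),\qquad\rho_{ji}=|\alpha+\beta|,\qquad\rho_{ij}=|\alpha+\bar\beta|.$$

For each $m\ge1$, the matrix

$$K_m=\operatorname{Re}(\alpha^m+\beta^m)=2\big\langle\operatorname{Re}\mathbf e_i^{\otimes m},\operatorname{Re}\mathbf e_j^{\otimes m}\big\rangle$$

is positive semi-definite.

Each power of $\cos\phi$ is a non-negative combination of the functions $\cos m\phi$. We therefore have an absolutely convergent expansion

$$\sqrt{1-z\cos\phi}=F(z)-\sum_{m\ge1}f_m(z)\cos m\phi ,$$

in which each $f_m$ is a power series with non-negative coefficients and no constant term. We claim that

$$a_jd_{ij}+a_id_{ji}\le V_{ij}\Big(F(z)-\sum_{m\ge1}f_m(z)K_m\Big).\tag{11}$$

By symmetry and scaling, assume that $a_j=1$ and $a_i=y$. Jensen's inequality and (3) give

$$\begin{aligned}\Big(\frac{d_{ij}+y\,d_{ji}}{1+y}\Big)^2&\le1+y^2-2yt-\frac{y^2h_{ij}^2+y\,h_{ji}^2}{1+y}\\&\le1-2yt+\frac{y^2}2(\rho_{ij}^2+\rho_{ji}^2)\\&=|1-y\alpha|^2+|1-y\beta|^2-1+2\operatorname{Re}(y\alpha)\operatorname{Re}(y\beta).\end{aligned}$$

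On the other hand, for $|\zeta|\le1$,

$$H(y\zeta)=\sqrt{1+y^2}\,\Big(F(z)-\sum_mf_m(z)\operatorname{Re}\zeta^m\Big),$$

since the two sides are harmonic and agree on the unit circle. Lemma 4, applied to $y\alpha$ and $y\beta$, now gives (11).

Multiply (11) by $w_iw_j=1/(a_ia_j)$ and sum. Each $\sum^*f_m(z)K_m$ is non-negative by Lemma 2, so (4) follows. □

**The remaining gap.** Algorithm 1 cannot give the constant $4/\pi$ in general. Take parallel lines whose cross-sections become uniformly distributed, in equal numbers, on two concentric circles of radii $2$ and $3$. With $\mathbf X$ on the axis, (4) becomes an equality in the limit. Pairs on the same circle contribute the ratio $4/\pi$, while pairs on different circles contribute $\frac{15}{13}A(\frac23)>\frac{50}{39}>\frac4\pi$. Closing the gap therefore requires another rule for choosing the subspace.

## 6 The Harmonic Inequality

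We now prove Lemma 4. Throughout, the $b_n$ are the coefficients for $q=1$.

By continuity, assume that $|\alpha|+|\beta|<y$. Choose $\sigma,\sigma'>0$ with $\sigma+\sigma'=1$ such that $|\alpha|<\varrho:=y\sigma$ and $|\beta|<\varrho':=y\sigma'$. Put

$$\xi=1-|1-\alpha|=\theta\varrho,\qquad\xi'=1-|1-\beta|=\theta'\varrho',\qquad Z=1-\xi-\xi'.$$

Then $|\theta|,|\theta'|<1$ and $Z>0$. We compare each side of the inequality with $Z$.

**The left side.** We have $\operatorname{Re}\alpha=\xi+P$, where $P=(|\alpha|^2-\xi^2)/2\ge0$. Likewise $\operatorname{Re}\beta=\xi'+P'$. The radicand equals $Z^2+2Q$, with

$$Q=\operatorname{Re}\alpha\operatorname{Re}\beta-\xi\xi'=P(\xi'+P'/2)+P'(\xi+P/2).$$

Since $|\alpha|+\xi\le2$, we have $\xi+P/2\le(\varrho+\xi)/2$. Also $P\le(\varrho^2-\xi^2)/2$, and the same bounds hold for the primed quantities. Therefore

$$Q\le\tfrac14(\varrho+\xi)(\varrho'+\xi')(y-\xi-\xi').$$

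Using $\sqrt{Z^2+2Q}\le Z+Q/Z$, the left side is at most

$$Z+\frac{\varrho\varrho'}4\,\chi\,(1+\theta)(1+\theta'),\qquad\chi=\frac{y-\xi-\xi'}{1-\xi-\xi'}.\tag{12}$$

Here $\chi\le2y/(1+y)\le(1+y)/2$ always, and $\chi\le y$ when $\xi+\xi'\ge0$.

**The right side.** For $j\ge0$ define

$$B_j(\zeta)=\sum_{n\ge0}b_{n+j+1}\zeta^n=\frac1\pi\int_0^1\frac{s^j}{1-s\zeta}\sqrt{\frac{1-s}s}\,ds .$$

Then $\sqrt{1-\zeta}=1-\zeta B_0(\zeta)$ and $B_0(\zeta)=1/(1+\sqrt{1-\zeta})$.

Expand $|1-\zeta|=|1-\zeta B_0|^2$ in monomials. For $m\ge n$, the harmonic extension of $\zeta^m\bar\zeta^n$ from the circle $|\zeta|=y$ is $y^{2n}\zeta^{m-n}$, and

$$y^{2n}\zeta^{m-n}-\zeta^m\bar\zeta^n=(y^2-|\zeta|^2)\sum_{j=0}^{n-1}y^{2j}\zeta^{m-1-j}\bar\zeta^{\,n-1-j}.$$

The case $m<n$ is the conjugate of this. Summing over the monomials yields

$$H(\zeta)=|1-\zeta|+(y^2-|\zeta|^2)\sum_{j\ge0}y^{2j}|B_j(\zeta)|^2 .$$

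Consequently $H(\alpha)+H(\beta)-H(0)\ge Z+\sum_jy^{2j}E_j$, where

$$E_j=(y^2-\varrho^2)|B_j(\alpha)|^2+(y^2-\varrho'^2)|B_j(\beta)|^2-y^2b_{j+1}^2 .$$

The integral formula gives $|B_j(\zeta)|\ge\operatorname{Re}B_j(\zeta)\ge b_{j+1}/(1+|\zeta|)$. Hence

$$E_j\ge y^2b_{j+1}^2\Big(\frac{1-\sigma}{1+\sigma}+\frac{1-\sigma'}{1+\sigma'}-1\Big)=-\frac{3\varrho\varrho'}{2+\sigma\sigma'}\,b_{j+1}^2 .$$

By (5), the terms with $j\ge1$ contribute at least $-0.035\,\varrho\varrho'$.

For $j=0$ we use the stronger bounds $|B_0(\alpha)|\ge B_0(\xi)$ and $|B_0(\beta)|\ge B_0(\xi')$, which follow from the triangle inequality. With $\psi=4B_0^2-1$, the right side of the lemma is then at least

$$Z+\frac{\varrho\varrho'}4\Big(1.86+\frac{1+\sigma}\sigma\psi(\xi)+\frac{1+\sigma'}{\sigma'}\psi(\xi')\Big).\tag{13}$$

Comparing (12) and (13), it remains to prove that

$$1.86+\frac{1+\sigma}\sigma\psi(\xi)+\frac{1+\sigma'}{\sigma'}\psi(\xi')\ \ge\ \chi\,(1+\theta)(1+\theta').\tag{14}$$

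The function $\psi$ is convex on $(-1,1)$, because $B_0$ is positive and convex there. Its series $\psi(x)=\frac12x+\frac5{16}x^2+\cdots$ has positive coefficients.

**Case 1: one of $\theta,\theta'$ is negative.** By symmetry, let $\theta'<0$. Since $\psi(x)\ge x/2$, it suffices that

$$1.86+\frac y2\big((1+\sigma)\theta+(1+\sigma')\theta'\big)\ge\frac{1+y}2(1+\theta)(1+\theta').$$

Both sides are affine in each of $\theta$ and $\theta'$, so we check the corners of $[-1,1]\times[-1,0]$. At three corners the right side vanishes and the left side is at least $0.36$. At $(1,0)$ we use $1.86+y/2\ge1+y$.

**Case 2: $\theta,\theta'\ge0$.** Now $\chi\le y$ and $\theta\theta'\le\sigma\theta+\sigma'\theta'$. So the right side of (14) is at most

$$1+\frac{1+\sigma}\sigma\xi+\frac{1+\sigma'}{\sigma'}\xi' .$$

With $\varphi(x)=x-\psi(x)$, it suffices to show that

$$\frac{1+\sigma}\sigma\varphi(\xi)+\frac{1+\sigma'}{\sigma'}\varphi(\xi')\le0.86.\tag{15}$$

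We use two bounds on $[0,1)$. The first, from the series, is $\varphi(x)\le\frac12x-\frac5{16}x^2$. For the second, put $\sqrt{1-x}=s=\frac34+\epsilon$ and bound $4/(1+s)^2$ below by its tangent at $3/4$. This gives

$$\varphi(x)=2-s^2-\frac4{(1+s)^2}\le2-\frac9{16}-\frac{64}{49}-\frac{5\epsilon}{686}-\epsilon^2<0.132 .$$

By symmetry, let $\sigma'\le1/2$. If $\sigma'\ge1/3$, the left side of (15) is at most

$$0.132\Big(2+\frac1{\sigma\sigma'}\Big)\le0.132\times6.5=0.858.$$

If $\sigma'<1/3$, the first term of (15) is at most $2.5\times0.132=0.33$. Since $\xi'\le\sigma'$, the second term is at most

$$(1+\sigma')\Big(\frac12-\frac5{16}\sigma'\Big)\le\frac{169}{320}<0.529 .$$

So (15) holds in both cases, and Lemma 4 is proved. □

## 7 Conclusion

For $1\le q<2$ and every codimension $r\ne2$, anchoring the $L_q$-closest-point increases its cost by a factor of at most $\kappa_{r,q}$. This is sharp in every ambient dimension $N\ge r$. It gives the exact worst-case quality of the initialization stage of [1] in those codimensions. For $L_1$ triangulation, some viewing line always carries a point whose summed distance to the lines is within $29\%$ of the optimum, and an excess of $27.3\%$ can be unavoidable.

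We expect that $R_q(N,2)=\kappa_{2,q}$ as well, but have not proved it. In codimension two, the sharp constant is obtained here only for $q=1$ and subspaces equidistant from an optimum.
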